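# Post-selection inference in factorial designs with a few lost runs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal designs minimize the post-selection inference (PoSI) constant, at about $\sqrt{2\log p}$, and Berk et al. (2013) showed that exchangeable departures from orthogonality asymptotically at most double it. We determine how far this stability extends. Take a two-level factorial with $p=2^k$ runs, known error variance and all $p$ effects as candidate predictors. Delete at most $r$ runs, where $r\log\log p/\log p\to\theta$.

For $\theta<1$ the worst-case constant is asymptotic to $\kappa_r\sqrt{2(1-\theta)\log p}$, where $\kappa_r=r^{(1/2+o(1))r}$ is a condition number of sign matrices. Randomly chosen runs attain it. For $\theta>1$ the worst case has the Scheffé order $\sqrt p$, and for $\theta=\infty$ and $r=o(p)$ it is asymptotic to $0.6363\ldots\sqrt p$. Restricting the search to hierarchical ANOVA models leaves the worst-case exponent unchanged. The worst-case results for all submodels also hold when the $r$ runs are replicated arbitrarily often instead of deleted.

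## 1. Introduction: The fragility of the orthogonal rate

Berk, Brown, Buja, Zhang and Zhao (2013) obtain confidence intervals that are valid after any variable selection by covering all coefficients in all submodels at once. The cost is a multiplier $K$, the PoSI constant, which depends on the design. Three cases mark out its range. Orthogonal designs have the smallest constant, $K\sim\sqrt{2\log p}$. The worst exchangeable design has $K\sim2\sqrt{2\log p}$ (their Theorem 6.1). A design with one predictor almost in the span of the others has $K\sim0.6363\ldots\sqrt p$ (their Theorem 6.2).

The second result suggests that the orthogonal rate tolerates small disturbances that treat the predictors evenly. The loss of a few runs from a factorial experiment is such a disturbance. If $r$ of $p$ runs are lost, the Gram matrix changes by a matrix of rank $r$, all columns have equal length, and no cosine between two columns exceeds $r/(p-r)$ in absolute value. For $r=1$ the Gram matrix is exchangeable after sign changes. It is natural to hope for a version of their Theorem 6.1 with a factor that grows slowly in $r$.

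We find the correct factor, and it grows faster than exponentially. With known variance and $\theta=\lim r\log\log p/\log p$, the worst case over sets of at most $r$ lost runs is as follows.

| Number of lost runs | Worst-case PoSI constant |
|---|---|
| $0\le\theta<1$ | $(1+o(1))\,\kappa_r\sqrt{2(1-\theta)\log p}=p^{\theta/2+o(1)}$ |
| $\theta=1$ | $p^{1/2+o(1)}$ |
| $1<\theta<\infty$ | between $(\xi\sqrt{1-1/\theta}-o(1))\sqrt p$ and $(\xi+o(1))\sqrt p$ |
| $\theta=\infty$, $r=o(p)$ | $(\xi+o(1))\sqrt p$ |

Here $\kappa_1=2$ and $\xi=0.6363\ldots$. Thus the constants in the two examples of Berk et al. are the two ends of one family, and $\log p$ lost runs are more than enough to pass from one end to the other.

The reason is that lost runs create linear relations among the effects. If a relation has very unequal coefficients, adjustment makes the $t$-statistic of one effect depend mostly on the noise in other effects. A factorial offers many interchangeable effects for each position in the relation, so selection can align their noise.

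Several later papers study the size of PoSI constants. Zhang (2017) refines the bounds that use only the number of coefficients. Bachoc, Leeb and Pötscher (2019) show that the analogous constant for prediction can have order $\sqrt p$ even in orthogonal designs. Closest to our question, Bachoc, Blanchard and Neuvial (2018) bound $K$ near orthogonality through restricted isometry constants. Their bound does not separate the cases above, since it has order $\sqrt p$ already for one lost run and models of size $p/2$.

We borrow three ingredients. Selection of extreme order statistics comes from the examples of Berk et al. The representation of least squares solutions as averages of basic solutions goes back to Jacobi (1841); see Ben-Tal and Teboulle (1990). Very ill-conditioned sign matrices were constructed by Alon and Vu (1997), building on Håstad (1994).

Section 2 sets up the problem and Section 3 describes its structure. Section 4 states the main results, and Section 5 discusses their limits. The longer proofs are in the Appendix.

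## 2. Designs and assumptions

### 2.1. Factorials with lost runs

Let $p=2^k$. Runs $x$ and effects $a$ are both indexed by $\mathbb F_2^k$, and effect $a$ takes the value $(-1)^{a\cdot x}$ in run $x$. Let $L$ be a set of $r$ lost runs, $1\le r<p$. The design is
$$X=\big((-1)^{a\cdot x}\big)_{x\notin L,\ a\in\mathbb F_2^k},$$
which has rank $p-r$. The deleted rows form an $r\times p$ matrix $W$ of rank $r$, with columns $w_a\in\{\pm1\}^r$.

We assume $Y\sim N(\mu,I)$ with $\mu$ unrestricted, and we fix $\alpha\in(0,1)$. For a submodel $M$ of full column rank and $j\in M$, let $X_{j\cdot M}$ be the residual of column $j$ on the other columns of $M$. Put
$$t_{j\cdot M}=\frac{\langle Y-\mu,X_{j\cdot M}\rangle}{\|X_{j\cdot M}\|},\qquad T=\max_M\max_{j\in M}|t_{j\cdot M}|.$$
The PoSI constant $K(L)$ is the $1-\alpha$ quantile of $T$, and the worst case is
$$K^*(p,r)=\max_{1\le|L|\le r}K(L).$$

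Scheffé's bound gives $K(L)\le(1+o(1))\sqrt p$. Since $T$ is a 1-Lipschitz function of a standard normal vector, Gaussian concentration gives
$$|K(L)-\mathbf E T|\le C_\alpha,\tag{2.1}$$
where $C_\alpha$ depends only on $\alpha$. The same holds for any design and any universe of submodels.

Limits are taken as $k\to\infty$. When $\theta$ appears, we assume that $r=r(p)$ satisfies
$$r\,\frac{\log\log p}{\log p}\to\theta\in[0,\infty].$$
With $\phi$ and $\Phi$ the standard normal density and distribution function, the constant in Theorem 6.2 of Berk et al. is
$$\xi=\max_z\frac{\phi(z)}{\sqrt{1-\Phi(z)}}=0.6363\ldots.$$

### 2.2. The imbalance of a set of runs

Define the *imbalance* of $L$ by
$$\kappa(L)=1+\max_{B,\ j\notin B}\|W_B^{-1}w_j\|_1,$$
where $B$ ranges over the sets of $r$ effects for which $W_B$ is invertible. This is an $\ell_1$ version of the circuit imbalance used in linear programming; see Ekbatani, Natura and Végh (2021).

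Each norm in the definition is at least 1, because all entries of $W$ are $\pm1$. Allowing $j\in B$ would therefore not change the maximum. In particular, $\kappa(L)\ge2$, and $\kappa(L)$ depends only on the set of distinct columns of $W$.

With $A$ ranging over the invertible $r\times r$ sign matrices, put
$$\kappa_r=1+\max_{A,\ w\in\{\pm1\}^r}\|A^{-1}w\|_1,\qquad R_r=\max_A\|A^{-1}e_1\|_1.$$
For example, $\kappa_1=\kappa_2=2$ and $\kappa_3=4$.

**Lemma 2.1.**

1. *$\kappa_r$ is nondecreasing, and $\log\kappa_r\sim\log R_r\sim\frac12r\log r$ as $r\to\infty$.*
2. *$\kappa(L)\le\kappa_{|L|}$, with equality if $L$ is affinely independent over $\mathbb F_2$.*
3. *$\kappa(L)=2$ if $L$ is a regular fraction, that is, a coset of a proper subspace.*

The proof is in Appendix A.1.

## 3. The structure of the PoSI problem with lost runs

### 3.1. Adjusted predictors are shortest relations

A traditional treatment of lost runs sets some effects to zero and solves for the missing responses (Draper and Stoneman, 1964). In the same spirit, we describe a submodel by the set $S$ of effects that it omits.

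Call a pair $(j,S)$ *admissible* if $j\notin S$ and $w_j\in\operatorname{span}\{w_a:a\in S\}$. For such a pair, let $c(j,S)$ be the shortest vector $c\in\mathbb R^p$ satisfying
$$Wc=0,\qquad c_j=1,\qquad c_a=0\ \text{ for }a\notin S\cup\{j\}.\tag{3.1}$$

**Lemma 3.1.** *A submodel $M$ with complement $S$ has full rank if and only if $W_S$ has rank $r$. There is one vector $Z\sim N(0,I_p)$ such that, for all these $M$ and all $j\in M$,*
$$t_{j\cdot M}=\frac{\langle c(j,S),Z\rangle}{\|c(j,S)\|}.$$
*Moreover, for every admissible pair, $c(j,S)$ is the vector attached in this way to some full-rank submodel containing $j$.*

*Proof.* Let $H$ be the complete $p\times p$ design. Extend vectors on the observed runs by zero on $L$, and apply $p^{-1/2}H^T$. This is an isometry onto $\ker W$. It sends column $a$ to $\sqrt p\,\Pi e_a$, where $\Pi$ is the projection onto $\ker W$. Extend $Y-\mu$ by independent standard normal variables on $L$, and let $Z$ be its image under $p^{-1/2}H^T$.

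Inside $\ker W$, the orthogonal complement of $\{\Pi e_a:a\in M\}$ is the space $N_S$ of vectors in $\ker W$ supported on $S$. Its dimension is $|S|-\operatorname{rank}W_S$. Hence
$$\operatorname{rank}X_M=|M|-r+\operatorname{rank}W_S.$$
The adjusted predictor lies in $N_{S\cup\{j\}}$, is orthogonal to $N_S$, and has positive $j$th coordinate. It is therefore a positive multiple of $c(j,S)$.

Finally, given an admissible pair, enlarge $S$ by effects whose columns are linearly independent modulo the span of $W_S$, until the rank is $r$. The effect $j$ is never added, and every solution of (3.1) vanishes on the added effects. ∎

### 3.2. Upper bounds

Let $F$ be a matrix of full row rank. Differentiating the Cauchy–Binet identity $\det(FF^T)=\sum_B\det(F_B)^2$ with respect to $F$ gives Jacobi's formula
$$F^T(FF^T)^{-1}=\sum_B\frac{\det(F_B)^2}{\det(FF^T)}\,F_B^{-1}.\tag{3.2}$$
The sum is over invertible square submatrices formed by columns, and each inverse is padded with zero rows.

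Apply this to $F=W_S$ for a full-rank submodel. Since $c_S=-F^T(FF^T)^{-1}w_j$, the vector $c=c(j,S)$ satisfies
$$\|c\|_1\le\kappa(L),\qquad c_a=\langle\eta,w_a\rangle\ \text{ for all }a\in S\text{ and some }\eta\in\mathbb R^r.\tag{3.3}$$
Each of these two properties gives an upper bound.

**Proposition 3.2.** *Let $K_{\rm orth}$ be the PoSI constant of the complete factorial. Then $K(L)\le\kappa(L)K_{\rm orth}$. If $\kappa(L)\le\kappa\le\sqrt p$, then also*
$$K(L)\le\kappa\Big(\sqrt{2\log(p/\kappa^2)}+1\Big)+C_\alpha.$$

*Proof.* Since $\|c\|\ge1$, the unit vector $c/\|c\|$ has $\ell_1$ norm at most $\kappa(L)$. So $T\le\kappa(L)\|Z\|_\infty$, which is the first claim. For $h\ge0$ we also have
$$T\le\kappa h+\Big(\sum_a(|Z_a|-h)_+^2\Big)^{1/2},$$
and $\mathbf E(|Z_a|-h)_+^2=2\int_0^\infty y^2\phi(y+h)\,dy\le e^{-h^2/2}$. Take $h^2=2\log(p/\kappa^2)$ and use (2.1). ∎

**Proposition 3.3.** *If $r=o(p)$, then $K^*(p,r)\le(\xi+o(1))\sqrt p$.*

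The proof is in Appendix A.2.

### 3.3. Lifting a relation from a small factorial

Suppose that $L\subset\mathbb F_2^s\times\{0\}$. Then $w_a$ depends only on the first $s$ coordinates of $a$. The effects fall into $2^s$ classes of size $q=p/2^s$, indexed by the effects of the small factorial on $s$ factors.

Let $\nu(q,m)$ be the expected average of the $m$ largest among $q$ independent standard normal variables. Splitting the variables into $m$ groups and taking the maximum of each gives
$$\nu(q,m)\ge(1-o(1))\sqrt{2\log(q/m)}\quad\text{if }q/m\to\infty.\tag{3.4}$$
The law of large numbers gives
$$\nu(q,m)\to\frac{\phi(z)}{1-\Phi(z)}\quad\text{if }q\to\infty\text{ and }m/q\to1-\Phi(z).\tag{3.5}$$

**Lemma 3.4.** *Let $(j,S)$ be admissible in the small factorial, and write $c(j,S)=e_j+\lambda$. Then the constant of the large factorial satisfies, for $1\le m\le q$,*
$$K(L)\ge\frac{(1+\|\lambda\|_1)\,\nu(q,m)}{\sqrt{1+\|\lambda\|^2/m}}-C_\alpha.$$

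*Proof.* Choose an effect $\tilde j$ in class $j$, and a set $S_b$ of $m$ effects in each class $b\in S$. Consider (3.1) for the pair $(\tilde j,\bigcup_bS_b)$. A vector with the required support solves it exactly when its class totals solve (3.1) in the small factorial. For given totals, the norm is smallest when each total is spread evenly. Since all $S_b$ have the same size, the shortest solution is
$$e_{\tilde j}+\sum_{b\in S}\frac{\lambda_b}{m}\mathbf 1_{S_b}.$$
Its squared norm is $1+\|\lambda\|^2/m$ for every choice.

Now choose $\tilde j$ to maximize $Z_{\tilde j}$, and choose $S_b$ to maximize $\lambda_b\sum_{a\in S_b}Z_a$. The expected inner product with $Z$ is $\nu(q,1)+\|\lambda\|_1\nu(q,m)$, and $\nu(q,1)\ge\nu(q,m)$. Lemma 3.1 and (2.1) complete the proof. ∎

The auxiliary variables on $L$ contribute equally to all $Z_a$ in a class. When $\mu=0$, the choice in this proof is therefore an actual selection procedure: it sorts the observed contrasts within each class.

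## 4. Examples and asymptotic results

### 4.1. Example 1: Arbitrary sets of few lost runs

For small sets of lost runs, the imbalance determines the PoSI constant.

**Theorem 4.1.** *For any sequence of sets $L$ with $1\le|L|=o(\log p)$,*
$$K(L)=p^{o(1)}\min\{\kappa(L),\sqrt p\}.$$
*If in addition $\kappa(L)\le p^{1/2-\delta}$ for a fixed $\delta>0$, then*
$$K(L)\sim\kappa(L)\sqrt{2\log\big(p/\kappa(L)^2\big)}.$$

*Proof.* The upper bounds follow from Proposition 3.2 and Scheffé's bound.

Write $r=|L|$ and $\kappa=\kappa(L)$. An invertible linear map of $\mathbb F_2^k$ only relabels runs and effects, so we may assume $L\subset\mathbb F_2^r\times\{0\}$. Then $q=p/2^r=p^{1-o(1)}$. In the small factorial choose $B$ and $j$ attaining $\kappa$. Lemma 3.4 applies with $S=B$ and $\lambda=-W_B^{-1}w_j$, and gives
$$K(L)\ge\frac{\kappa\,\nu(q,m)}{\sqrt{1+\kappa^2/m}}-C_\alpha.$$
For the first claim take $m=q/2$, and use (3.5) together with the trivial bound $K(L)\ge\Phi^{-1}(1-\alpha/2)$. For the second take $m=\lceil\kappa^2\log p\rceil$. The denominator tends to 1 and $\log(q/m)\sim\log(p/\kappa^2)$, so (3.4) applies. ∎

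**Corollary 4.2.** *If $0\le\theta<1$, then*
$$K^*(p,r)\sim\kappa_r\sqrt{2(1-\theta)\log p}=p^{\theta/2+o(1)}.$$
*If $\theta=1$, then $K^*(p,r)=p^{1/2+o(1)}$.*

*Proof.* Lemma 2.1 gives $\kappa_r=p^{\theta/2+o(1)}$. For the lower bounds, apply Theorem 4.1 to an affinely independent set. For the upper bounds, use Proposition 3.2 with $\kappa=\kappa_r$ if $\theta<1$, and Scheffé's bound if $\theta=1$. ∎

In this range the worst case is also typical. A uniformly random set of $r$ runs is affinely independent with probability at least $1-2^r/p$, which tends to 1. By contrast, losing a regular fraction of any size leaves $K(L)\le2K_{\rm orth}$. Thus losing a regular half of the experiment can have far less effect on the constant than losing $\log p/\log\log p$ runs at random.

### 4.2. Example 2: Lost runs that force the Scheffé order

The preceding argument uses only $r$ of the $2^r$ classes of effects, so it cannot reach the order $\sqrt p$. To reach it we need a very unbalanced relation that is also spread evenly over a fixed fraction of all effects.

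**Theorem 4.3.** *If $1<\theta\le\infty$ and $r=o(p)$, then*
$$\xi\sqrt{1-1/\theta}\ \le\ \liminf\frac{K^*(p,r)}{\sqrt p}\ \le\ \limsup\frac{K^*(p,r)}{\sqrt p}\ \le\ \xi.$$
*In particular, $K^*(p,r)\sim\xi\sqrt p$ when $\theta=\infty$ and $r=o(p)$.*

The construction is in Appendix A.3. It divides the effects into blocks. A fraction of about $1/\theta$ of the blocks forms a chain, in which each block multiplies the size of the relation by means of an ill-conditioned sign matrix. A few further lost runs spread the output of the chain evenly over the remaining blocks. The matrices shrink toward the end of the chain, which keeps the chain's own contribution to the variance negligible.

### 4.3. Hierarchical models

Berk et al. (Section 4.5) propose restricting the universe of submodels to reduce $K$, and one of their examples is the ANOVA hierarchy. Identify each effect with its set of factors. A model is *hierarchical* if it contains every subset of each of its effects. Define $K^*_{\rm hier}(p,r)$ like $K^*(p,r)$, using only hierarchical models of full rank.

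**Theorem 4.4.** *For every $\theta\in[0,\infty]$,*
$$K^*_{\rm hier}(p,r)=p^{\min(\theta,1)/2+o(1)}.$$

The proof is in Appendix A.4. In the worst case, hierarchy saves at most a factor $p^{o(1)}$.

### 4.4. Replicated runs and the full-rank case

Designs with lost runs have rank less than $p$, but this is not essential. Keep the complete factorial and observe each run $x\in L$ an additional $n_x\ge1$ times. Every submodel now has full rank. Let $K^+(p,r)$ be the supremum of the PoSI constant for all submodels, over $1\le|L|\le r$ and all $n_x$.

**Theorem 4.5.** *Corollary 4.2 and Theorem 4.3 hold with $K^+(p,r)$ in place of $K^*(p,r)$.*

The proof, in Appendix A.5, exchanges included and omitted effects, as in the duality theorem of Berk et al. For $r=1$ these designs are exchangeable up to column signs, and the formula $K^+(p,1)\sim2\sqrt{2\log p}$ agrees with their Theorem 6.1.

## 5. Summary and discussion

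For two-level factorials, the factor 2 of the exchangeable case is the first term of the sequence $\kappa_r$. The worst-case constant has the orthogonal order $\sqrt{\log p}$ only while $r$ stays bounded. It has the Scheffé order once $r\ge(1+\varepsilon)\log p/\log\log p$, and it falls short by a power of $p$ when $r\le(1-\varepsilon)\log p/\log\log p$.

The results are asymptotic and assume known variance. With lost runs, the lower bounds use models that contain most of the effects, so they do not apply to searches over small models. Some questions remain.

- For $1<\theta<\infty$ we have the order of $K^*(p,r)$ but not its leading constant.
- Theorem 4.4 uses specially chosen runs. We do not know the hierarchical constant for random lost runs.
- Theorem 4.3 shows that $\xi$ is the largest fraction of the Scheffé rate for factorials with $o(p)$ lost runs. It does not determine the largest fraction over all designs.

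## Appendix: Proofs

### A.1. Proof of Lemma 2.1

(1) Given $A$ and $w$ of order $r$, duplicate the first equation of $A\lambda=w$. Append a sign column that has opposite entries in the two copies. The new matrix is invertible and the new solution is $(\lambda,0)$. Hence $\kappa_{r+1}\ge\kappa_r$.

Cramer's rule and Hadamard's inequality give $\kappa_r\le1+r^{1+r/2}$. Since $e_1$ is the average of two sign vectors, $R_r\le\kappa_r$.

Alon and Vu (1997) prove that the largest possible absolute entry of the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$ is $n^{(1/2+o(1))n}$. Let $Q$ be an extremal matrix of order $r-1$, and form the sign matrix
$$A=\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&\mathbf 1\mathbf 1^T-2Q\end{pmatrix}.$$
The Schur complement of its corner is $-2Q$, so $A^{-1}$ contains $-Q^{-1}/2$ as a submatrix. Permuting the rows of $A$ moves any column of $A^{-1}$ to the first position. Thus $R_r\ge r^{(1/2-o(1))r}$.

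(2) The inequality follows from the definitions. Suppose that $x_2-x_1,\dots,x_r-x_1$ are linearly independent. Then $(-1)^{a\cdot x_1}w_a$ runs through all sign vectors with first entry 1. Every sign vector is therefore a column of $W$ up to sign, which gives equality.

(3) Up to sign, the columns of $W$ are the $r$ characters of the subspace, and these are orthogonal. Each basis contains one copy of each, so $\|W_B^{-1}w_j\|_1=1$. ∎

### A.2. Proof of Proposition 3.3

Let $V$ be the row space of $W$. For $y\ne0$,
$$\frac{\langle y,Z\rangle^2}{\|y\|^2}=\max_{\rho\in\mathbb R}\big(2\rho\langle y,Z\rangle-\rho^2\|y\|^2\big).$$
By (3.3), $c_S$ is the restriction to $S$ of a vector in $V$. Taking $y=c_S$ gives
$$T\le\|Z\|_\infty+\sqrt G,\qquad G=\sup_{v\in V}\sum_a(2v_aZ_a-v_a^2)_+.\tag{A.1}$$
For a real number $v$, and with $z=|v|/2$,
$$\mathbf E(2vZ_a-v^2)_+=2|v|\phi(z)-v^2(1-\Phi(z))\le\frac{\phi(z)^2}{1-\Phi(z)}\le\xi^2.$$

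Fix $\varepsilon>0$. For an interval $I$ put $g_I(z)=\sup_{v\in I}(2vz-v^2)_+$, so that $0\le g_I(z)\le z^2$. We can partition $\mathbb R$ into $J=J(\varepsilon)$ intervals, each with $\mathbf E g_I(Z_a)\le\xi^2+\varepsilon$. Indeed, on the two intervals where $|v|>D$ we have $g_I(z)\le z^2\mathbf 1\{|z|>D/2\}$, whose mean is small for large $D$. On $[-D,D]$ the function $(2vz-v^2)_+$ is Lipschitz in $v$ with constant $2(|z|+D)$, so short intervals suffice.

Each $v\in V$ determines a sequence of intervals $I_a\ni v_a$. The number of such sequences is at most the number of faces in an arrangement of $Jp$ hyperplanes in $\mathbb R^r$. This is at most
$$\sum_{i\le r}2^i\binom{Jp}{i}\le(2eJp/r)^r=e^{o(p)}.$$
For a fixed sequence, the variables $g_{I_a}(Z_a)$ are independent and uniformly subexponential. Bernstein's inequality gives
$$\mathbf P\Big[\sum_ag_{I_a}(Z_a)>(\xi^2+2\varepsilon)p\Big]\le e^{-\delta p}$$
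for some $\delta=\delta(\varepsilon)>0$. By a union bound, $G\le(\xi^2+2\varepsilon)p$ with probability tending to 1, uniformly in $L$. Since $\|Z\|_\infty=O_P(\sqrt{\log p})$, the claim follows from (A.1). ∎

### A.3. Proof of Theorem 4.3

The upper bound is Proposition 3.3. For the lower bound, fix a dyadic rational $\beta\in(1/\theta,1)$ and $\varepsilon>0$ with $(1+\varepsilon)/\beta<\theta$. We construct a set $L$ with $|L|\le r$ and
$$K(L)\ge(\xi-o(1))\sqrt{(1-\beta)p}.$$
Letting $\beta\downarrow1/\theta$ then proves the theorem.

*Step 1: Parameters.* Let $v$ be a fixed power of 2 such that $\beta v$ is an integer. Let $u$ be the power of 2 with $(\log\log p)^2\le u<2(\log\log p)^2$. Put
$$N=\frac uv,\qquad g=\beta v(N-1)+1,\qquad n=\Big\lfloor\frac{(1+\varepsilon)\log p}{\beta u\log\log p}\Big\rfloor.$$
Then $g\sim\beta u$ and $\log n\sim\log\log p$.

By Lemma 2.1 there is a constant $n_*$ such that $R_l\ge2^l$ for all $l\ge n_*$. For $1\le i\le g$ put
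$$n_i=\min\{n,\ n_*2^{g-i}\}.$$
Choose an invertible sign matrix $A_i$ of order $n_i$ such that $\omega_i=A_i^{-1}e_1$ has $\|\omega_i\|_1=R_{n_i}$. Define
$$f_0=2,\qquad f_i=-R_{n_i}f_{i-1},\qquad f=|f_g|.$$
All but $O(\log n)=o(g)$ of the $n_i$ equal $n$. Hence
$$\log f^2\ge(1-o(1))\,g\,n\log n=(1+\varepsilon-o(1))\log p,$$
and in particular
$$f^2/p\to\infty.\tag{A.2}$$

*Step 2: The small factorial.* It has $s=\log_2u+n+g+1=o(\log p)$ factors. Write its effects as
$$b=(\psi,\ \sigma_1,\dots,\sigma_n,\ \tau_0,\dots,\tau_g).$$
Here $\psi\in\mathbb F_2^{\log_2u}$, and the remaining binary coordinates are written as signs. The effects with a given $\psi$ form a *block*. The first $\log_2N$ coordinates of $\psi$ divide the blocks into $N$ *groups* of $v$ blocks each.

Call one group *special*, and choose two distinct blocks $\psi_0$ and $\psi_g$ in it. In every other group choose $\beta v$ blocks, and list all of these as $\psi_1,\dots,\psi_{g-1}$. Call the unchosen blocks of the nonspecial groups *full*.

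*Step 3: The lost runs.* A run is the same thing as a character of the group of effects. Let $L$ consist of the following characters:

- $(-1)^{y\cdot\psi}\sigma_l$, for $1\le l\le n$ and all $y$;
- $(-1)^{y\cdot\psi}\tau_i$, for $0\le i<g$ and all $y$ with $y\cdot(\psi_i+\psi_{i+1})=0$;
- $(-1)^{y\cdot\psi}\tau_g$, for all $y\ne0$ supported on the first $\log_2N$ coordinates.

Their number is at most $un+u^2$, which is at most $r$ for large $p$.

For a vector $c$ and a sign coordinate $h$, write $[h]_\psi$ for the sum of $c_b\,h(b)$ over block $\psi$. By Fourier inversion in $\psi$, the equation $Wc=0$ is equivalent to the following three conditions.

- **(C1)** $[\sigma_l]_\psi=0$ for all $l$ and $\psi$.
- **(C2)** $[\tau_i]_\psi+[\tau_i]_{\psi+\psi_i+\psi_{i+1}}=0$ for all $i<g$ and all $\psi$.
- **(C3)** The sum of $[\tau_g]_\psi$ over the blocks of a group is the same for every group.

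*Step 4: The omitted effects.* In block $\psi_0$, let $j$ be the effect with all signs $+1$. Let $j'$ be the effect in that block with $\tau_0=+1$ and all other signs $-1$.

For $1\le i\le g$ and $1\le l\le n_i$, let the *cell* $C_{il}$ consist of the effects in block $\psi_i$ for which
$$(\tau_{i-1},\sigma_1,\dots,\sigma_{n_i-1})^T=\text{column }l\text{ of }A_i,\qquad\tau_i=\operatorname{sign}(\omega_{il}).$$
We set $\operatorname{sign}(0)=1$. All other signs are free on the cell. The cells are disjoint, and $|C_{il}|=2^s/(u2^{n_i+1})$.

Let $S$ consist of $j'$, all cells and all full blocks. For a nonspecial group $G$, let $S_G$ be the part of $S$ in $G$. Then
$$|S_G|\ge(1-\beta)2^s/N.\tag{A.3}$$

*Step 5: The shortest relation.* We claim that $(j,S)$ is admissible and that $c(j,S)$ equals
$$c^*=e_j+e_{j'}-\sum_{i=1}^g\sum_{l=1}^{n_i}\frac{f_{i-1}\omega_{il}}{|C_{il}|}\mathbf 1_{C_{il}}+\sum_G\frac{f_g}{|S_G|}\,\tau_g\mathbf 1_{S_G},\tag{A.4}$$
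where $G$ ranges over the nonspecial groups.

Let $c$ be any solution of (3.1). Condition (C1) in block $\psi_0$ forces $c_{j'}=1$. Hence $[\tau_0]_{\psi_0}=f_0$ and $[\tau_g]_{\psi_0}=0$.

Suppose that $[\tau_{i-1}]_{\psi_{i-1}}=f_{i-1}$. By (C2), $[\tau_{i-1}]_{\psi_i}=-f_{i-1}$. Together with (C1), this says that $A_i$ maps the vector of cell totals in block $\psi_i$ to $-f_{i-1}e_1$. Therefore
$$\sum_{b\in C_{il}}c_b=-f_{i-1}\omega_{il},\qquad[\tau_i]_{\psi_i}=-f_{i-1}\|\omega_i\|_1=f_i.$$
By induction these identities hold for all $i\le g$. In the special group, $c$ vanishes outside blocks $\psi_0$ and $\psi_g$. Thus (C3) forces $\langle c,\tau_g\mathbf 1_{S_G}\rangle=f_g$ for every nonspecial $G$.

We have shown that all solutions have the same inner products with the vectors
$$e_j,\qquad e_{j'},\qquad\mathbf 1_{C_{il}},\qquad\tau_g\mathbf 1_{S_G}.$$
These vectors are mutually orthogonal, because $\tau_g$ is free on every cell in a nonspecial group. The shortest vector with these inner products is $c^*$.

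It remains to check that $c^*$ satisfies (C1)–(C3). Free signs sum to zero on a cell. So the only nonzero block sums of the terms of (A.4) before the last sum are
$$[\tau_i]_{\psi_i}=f_i\quad(0\le i\le g),\qquad[\tau_i]_{\psi_{i+1}}=-f_i\quad(0\le i<g).$$
The last sum contributes nothing to any $[\sigma_l]_\psi$, or to any $[\tau_i]_\psi$ with $i<g$, because each $S_G$ is invariant under flipping $\tau_g$. It contributes $f_g$ to the $\tau_g$-sum of each nonspecial group. All three conditions hold, which proves the claim.

*Step 6: Norms.* Put $\lambda=c^*-e_j$. The identities $\langle c^*,\tau_g\mathbf 1_{S_G}\rangle=f_g$ give
$$\|\lambda\|_1\ge(N-1)f.\tag{A.5}$$
Orthogonality, the inequality $\|\omega_i\|\le\|\omega_i\|_1$ and (A.3) give
$$\|\lambda\|^2\le1+\frac{2u}{2^s}\sum_{i=1}^g2^{n_i}f_i^2+\frac{N^2f^2}{(1-\beta)2^s}.$$
For $i<g$ we have $n_i\le2n_{i+1}$, and so
$$2^{n_i}f_i^2\le R_{n_{i+1}}^2f_i^2=f_{i+1}^2.$$
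Also $|f_{i+1}|\ge2|f_i|$. Hence $\sum_i2^{n_i}f_i^2\le(2+2^{n_*})f^2$. Since $u/N^2=v^2/u\to0$, it follows that
$$\|\lambda\|^2\le1+(1+o(1))\frac{N^2f^2}{(1-\beta)2^s}.\tag{A.6}$$

*Step 7: Lifting.* Regard $L$ as a subset of $\mathbb F_2^s\times\{0\}\subset\mathbb F_2^k$. Then $q=p/2^s\to\infty$. Let $z_0$ attain the maximum that defines $\xi$, and put $\gamma=1-\Phi(z_0)$ and $m=\lceil\gamma q\rceil$. By (A.6) and (A.2),
$$1+\frac{\|\lambda\|^2}{m}\le(1+o(1))\frac{N^2f^2}{(1-\beta)\gamma p}.$$
Lemma 3.4, (3.5) and (A.5) now give
$$K(L)\ge(1-o(1))\,\frac{\phi(z_0)}{\gamma}\sqrt{(1-\beta)\gamma p}=(\xi-o(1))\sqrt{(1-\beta)p}.\qquad∎$$

### A.4. Proof of Theorem 4.4

The upper bound follows from Corollary 4.2 and Scheffé's bound. The lower bound is trivial for $\theta=0$. By decreasing $r$, we may therefore assume $0<\theta\le1$.

Choose $A$ and $w$ attaining $\kappa_r$. After changing the signs of rows, the first column of $A$ is $\mathbf 1$. Define runs $x^{(1)},\dots,x^{(r)}\in\mathbb F_2^r\times\{0\}$ by
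$$(-1)^{x^{(h)}_1}=w_h,\qquad(-1)^{x^{(h)}_i}=A_{hi}\quad(2\le i\le r).$$
They are distinct because $A$ is invertible. Let $L$ be this set of runs.

Write $[r]=\{1,\dots,r\}$, and consider the effects
$$b_1=[r],\qquad b_i=[r]\setminus\{i\}\quad(2\le i\le r),\qquad j=[r]\setminus\{1\}.$$
With $D=\operatorname{diag}(w_{b_1})$, the columns $w_{b_1},\dots,w_{b_r}$ form the matrix $DA$, and $w_j=Dw$. Put $\lambda=-A^{-1}w$. Any row of $A\lambda=-w$ gives $|\lambda_1|\le1+\sum_{i\ge2}|\lambda_i|$. Hence
$$\sum_{i\ge2}|\lambda_i|\ge(\kappa_r-2)/2.$$

There are $q=2^{k-r}$ subsets of the last $k-r$ factors. Let $\Lambda$ be the family of those of size $\lfloor(k-r)/2\rfloor$, and let $U$ be the family of larger ones. Then $|\Lambda|\ge q/k$. Put $\Lambda_1=\Lambda$. For $i\ge2$ choose any $\Lambda_i\subset\Lambda$ of size $m=\lfloor|\Lambda|/2\rfloor$. Define
$$S_i=\{b_i\cup a:a\in U\cup\Lambda_i\},\qquad S=\bigcup_iS_i.$$
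The set $S$ is closed under taking supersets, it excludes $j$, and $W_S$ has rank $r$. Its complement is therefore a hierarchical model of full rank that contains $j$.

As in Lemma 3.4,
$$c(j,S)=e_j+\sum_i\frac{\lambda_i}{|S_i|}\mathbf 1_{S_i}.$$
Its norm does not depend on the choice of the $\Lambda_i$, and $q/4\le|S_i|\le q$ for large $p$. For $i\ge2$ choose $\Lambda_i$ to maximize $\lambda_i\sum_{a\in\Lambda_i}Z_{b_i\cup a}$. All other terms have mean zero, so by (2.1)
$$K^*_{\rm hier}(p,r)\ge\frac{\kappa_r-2}{2}\cdot\frac mq\cdot\frac{\nu(|\Lambda|,m)}{\sqrt{1+4\kappa_r^2/q}}-C_\alpha.$$
Here $\kappa_r=p^{\theta/2+o(1)}$, $q=p^{1-o(1)}$, $m/q\ge1/(3k)$ and $\nu(|\Lambda|,m)\to\sqrt{2/\pi}$. The right side is $p^{\theta/2+o(1)}$. ∎

### A.5. Proof of Theorem 4.5

The Gram matrix of the replicated design is $p(I+W^T\Gamma W)$, where $\Gamma=\operatorname{diag}(n_x/p)$. The joint law of the $t$-statistics depends only on the Gram matrix up to scale. We may therefore take the columns to be $(e_a,\Gamma^{1/2}w_a)$ and the noise to be a standard normal vector $(Z,Z')\in\mathbb R^p\times\mathbb R^{|L|}$.

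For $M=S\cup\{j\}$ with $j\notin S$, the adjusted predictor is $(c,\Gamma^{1/2}Wc)$. Here $c$ minimizes
$$\|c\|^2+\|\Gamma^{1/2}Wc\|^2\tag{A.7}$$
among vectors supported on $M$ with $c_j=1$.

*Lower bounds.* Fix $p$ and $L$, and let all $n_x$ tend to infinity. For an admissible pair $(j,S)$, the minimum of (A.7) is at most $\|c(j,S)\|^2$. The minimizers are thus bounded, and each limit point solves (3.1) with norm at most $\|c(j,S)\|$. It follows that the adjusted predictor converges to $(c(j,S),0)$. There are finitely many pairs, so Lemma 3.1 and (2.1) give
$$K^+(p,r)\ge K^*(p,r)-2C_\alpha.$$

*Upper bounds.* Put $y=-\Gamma^{1/2}Wc$. Then $(c_S,y)$ is the shortest solution of
$$W_Sc_S+\Gamma^{-1/2}y=-w_j.$$
Hence $c_S$ is the restriction to $S$ of a vector in the row space of $W$.

Apply (3.2) to $F=(W_S,\Gamma^{-1/2})$. Since $\Gamma$ is diagonal, the $S$-part of each basic solution is either zero or solves an invertible square subsystem of $W_Sc_S=-w_j$. By the monotonicity of $\kappa_r$, we obtain $\|c\|_1\le\kappa_r$. So (3.3) holds with $\kappa_r$ in place of $\kappa(L)$.

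Finally,
$$|t_{j\cdot M}|\le\frac{|\langle c,Z\rangle|}{\|c\|}+\|Z'\|.$$
The proofs of Propositions 3.2 and 3.3 therefore apply, with $\kappa=\kappa_r$ and an extra term $O(\sqrt r)$. This term is $o(\sqrt{\log p})$ when $\theta<1$, and it is $o(\sqrt p)$ when $r=o(p)$. For $\theta=1$, Scheffé's bound suffices. ∎
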